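# Facet Tests and a Dichotomy for Evading Boolean Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial classifier reverse engineering (ACRE) problem, an adversary uses membership queries to find the cheapest instance that a hidden classifier fails to flag. Lowd and Meek solved it approximately for linear classifiers and asked which other classes are easy and which are hard. We give three characterizations for Boolean features and linear costs, counting only queries and assuming a known bound on the classifier's encoded size. First, a class closed under fixing features can be optimally evaded from polynomially many queries alone exactly when the facets of its polyhedra of evasions can be tested with polynomially many queries. Second, we classify read-once formulae over every set of gates, placed behind one unknown keyword screen. They are ACRE learnable if all gates are affine or all are monotone and ideal. Otherwise, even ratio $n^\delta$ needs $2^{n^\delta}$ queries, for some $\delta>0$ and infinitely many $n$. Third, a screened class of monotone classifiers can be evaded within a constant factor using $2^{o(n)}$ queries exactly when its integrality gap is $o(n)$.

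## 1 Introduction

> "So in war, the way is to avoid what is strong and to strike at what is weak."
>
> – Sun Tzu, The Art of War [16]

Anyone who can submit test inputs to a spam filter or fraud detector can search for a cheap way around it. Lowd and Meek [9] formalized this search as ACRE learning, intended to do for evasion what PAC learning does for prediction. They gave attacks on linear classifiers. They left open richer Boolean formulae, relational classifiers, changing classifiers, and the question of which settings are provably hard.

Later work has largely treated one family at a time. Nelson et al. [12] evade convex-inducing classifiers with continuous features. Stevens and Lowd [15] prove exponential lower bounds for combinations of Boolean linear classifiers, and Messana et al. [11] prove lower bounds for one hidden knapsack constraint. Ezra et al. [2] find the lightest edge of a hidden hypergraph with a number of queries polynomial in the number of edges. Matuschke [10] finds shortest paths in abstract networks, using a stronger oracle that returns ordered paths.

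In this paper, we ask what makes a class evadable. For Boolean features and linear costs, our answers come from the polyhedron spanned by the successful evasions. The central result is that an adversary never has to search for the facets of this polyhedron, of which there may be exponentially many. It only has to check a proposed facet. If a check takes $q$ queries, then a classifier with $n$ features and encoded size at most $s$ can be optimally evaded with $4nq(s+1)$ queries. For classes closed under fixing features, a converse holds (Theorem 3.3).

We obtain explicit criteria when the defender may add a *screen*, which passes a message to the classifier only if it contains a word from a secret list. We determine which gate sets, finite or infinite, give ACRE learnable screened read-once formulae, and show that all other gate sets resist even coarse approximation (Theorem 5.1). For arbitrary screened monotone classes, we determine when constant-factor evasion needs exponentially many queries (Corollary 4.6). Like the definition of ACRE learning, these results count queries. Our algorithms may use exponential computation between queries.

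We build on two earlier ideas. One is the halving algorithm [8], as combined with short certificates by Hegedűs [5] and Hellerstein et al. [6]. The other is Seymour's theorem [14] that a non-ideal set system has a polynomial-size query certificate of non-idealness, which he derived from Lehman's structure theory. Our Lemma 3.2 supplies such certificates for every class with a facet test, monotone or not, without any structure theory.

## 2 Problem Definition

A *classifier* is a function $c:\{0,1\}^n\to\{0,1\}$, where 1 means positive, or flagged. A *linear cost function* has a base instance $\mathbf{x}^a$ and weights $a_i\ge0$, and charges $\sum_i a_i|x_i-x_i^a|$. It is *uniform* if all weights are 1. An *$\alpha$-IMAC* is a negative instance costing at most $\alpha$ times as much as the cheapest one, and an *IMAC* is a 1-IMAC.

The adversary knows the cost function, the class $\mathcal C$ with its encoding as bit strings, and an integer bound $s$ on the encoded size of $c$. It also receives a positive instance $\mathbf{x}^+$ and a negative instance $\mathbf{x}^-$. The class is *ACRE $\alpha$-learnable* if an $\alpha$-IMAC can be found with $\mathrm{poly}(n,s)$ membership queries, and *ACRE learnable* if this holds for $\alpha=1$. Our algorithms are deterministic. Our exponential lower bounds allow randomized adversaries that succeed with probability $2/3$.

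For a nonempty set $T$ of features, the *screened* classifier is
$$c_T(\mathbf{x})=c(\mathbf{x})\wedge\bigvee_{i\in T}x_i .$$
The *screened class* of $\mathcal C$ contains every $c\in\mathcal C$ and every $c_T$. The adversary does not know $T$.

It is convenient to work with sets of changes. The *evasion function* of $c$ has $f(S)=1$ if flipping the features $S$ in $\mathbf{x}^a$ gives a negative instance. We then say that $S$ *evades*. We write $V$ for the ground set of $f$, $\chi_S$ for the indicator vector of $S$, and $u(S)$ for $\sum_{i\in S}u_i$. The least cost of an evading set is $\mathsf{opt}(f,a)$, which is $\infty$ if there is none. A *restriction* of $f$ fixes some features as changed or unchanged, and is a function of the rest. One query to $f$ answers a query to any restriction.

A vector is *valid* for $f$ if it belongs to
$$W(f)=\{u\in\mathbb R_{\ge0}^V : u(S)\ge1\text{ whenever }f(S)=1\}.$$
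We call the vertices of $W(f)$ the *facet vectors* of $f$. By blocking duality [3], if some set evades, these are exactly the $u$ for which $u\cdot z\ge1$ defines a facet of
$$D(f)=\mathrm{conv}\{\chi_S:f(S)=1\}+\mathbb R^V_{\ge0}.$$
These inequalities and $z\ge0$ describe $D(f)$. If no set evades, the only facet vector is $0$.

## 3 Arbitrary Boolean Classifiers

Let $\mathcal F$ be a family of evasion functions on at most $n$ features, closed under restriction. A *facet test* of length $q\ge1$ assigns to each ground set $V$ and each $u\in\mathbb R_{\ge0}^V$ a deterministic procedure $\mathsf{Test}_u$. This procedure makes at most $q$ queries and then accepts or rejects. For every $f\in\mathcal F$ on $V$, we require:

- *Completeness:* if $u$ is a facet vector of $f$, then $\mathsf{Test}_u$ accepts $f$.
- *Soundness:* if $\mathsf{Test}_u$ accepts $f$, then $u$ is valid for $f$.

A test need not find any evading set, and it may reject every vector that is not a facet vector.

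Our attack runs these tests on hypotheses that may lie outside $\mathcal F$. We say that an arbitrary function $h$ *passes* if $\mathsf{Test}_u$ accepts $h$ for every facet vector $u$ of $h$. Otherwise, $h$ *fails*. The next two lemmas show that a short list of useful queries exists in either case.

**Lemma 3.1.** *Suppose that $h$ has $m$ features and passes, and that $v$ is valid for $h$. There is a set $Z$ of at most $(m+1)q$ queries such that $v$ is valid for every $f$ that agrees with $h$ on $Z$ and for which the test is sound.*

*Proof.* The polyhedron $W(h)$ is pointed and has recession cone $\mathbb R^V_{\ge0}$. By Carathéodory's theorem, $v$ dominates a convex combination of at most $m+1$ facet vectors of $h$. Let $Z$ contain the queries that their tests make on $h$. These tests accept $h$, so they also accept $f$. By soundness, each of these vectors is valid for $f$, and hence so is $v$. □

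**Lemma 3.2.** *If $h$ has at most $n$ features and fails, then there is a set $Z$ of at most $4nq$ queries on which no member of $\mathcal F$ agrees with $h$.*

*Proof.* Among the failing restrictions of $h$, including $h$ itself, choose $h'$ with the fewest features, say $m$. Because $\mathcal F$ is closed under restriction, it suffices to find $Z$ for $h'$. Every member of $\mathcal F$ passes, so $h'\notin\mathcal F$. If $m=0$, the single possible query therefore suffices.

Let $m\ge1$, and let $u$ be a facet vector of $h'$ whose test rejects $h'$. Pick a feature $i$, and let $u'$ be $u$ without coordinate $i$. Let $h_0$ and $h_1$ be the restrictions of $h'$ with $i$ unchanged and changed, respectively. Both pass, by the choice of $h'$. We build $Z$ in three parts.

1. The vector $u'$ is valid for $h_0$. If $u_i<1$, then $u'/(1-u_i)$ is valid for $h_1$. Include the queries that Lemma 3.1 gives for these statements, at most $2mq$ in total.
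2. Since $u$ is a vertex of $W(h')$, it is tight at $m$ linearly independent constraints. Each has the form $u_j\ge0$, or $u(S)\ge1$ with $h'(S)=1$. Include these sets $S$.
3. Include the queries that $\mathsf{Test}_u$ makes on $h'$.

Then $|Z|\le 2mq+m+q\le4nq$.

Suppose that $f\in\mathcal F$ agrees with $h'$ on $Z$. Both restrictions of $f$ at $i$ lie in $\mathcal F$, so the first part shows that $u$ is valid for $f$. (If $u_i\ge1$, sets containing $i$ satisfy the inequality automatically.) The second part then shows that $u$ is a vertex of $W(f)$. The third part shows that $\mathsf{Test}_u$ rejects $f$, which contradicts completeness. □

Algorithm 1 maintains a finite set $H\subseteq\mathcal F$ of candidates and examines their majority vote $h$. If $h$ passes, the algorithm tries to confirm that the best attack on $h$ is also the best attack on the true classifier. If $h$ fails, it looks for a query on which $h$ is wrong. Deciding whether $h$ passes and constructing $Z$ require no queries, since the adversary knows $h$.

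**Algorithm 1** FindIMAC($H,a$)

```
while H is not empty do
  h ← pointwise majority of H, with ties going to 1
  if h passes then
    b ← opt(h, a)
    S ← a cheapest evading set of h, or "none" if b = ∞
    Z ← {S}, or the empty set if b = ∞
    if b > 0 then add to Z the queries of Lemma 3.1 for v = a/b
                                               (where a/∞ = 0)
  else
    Z ← the queries of Lemma 3.2
  end if
  ask all queries in Z
  if h passes and all answers agree with h then return S
  delete from H every candidate that contradicts an answer
end while
give up
```

We call $\mathcal C$ *closed under fixing features* if fixing features of a member gives a member on the remaining features, of no larger size. A classifier is *monotone* if turning a feature on never makes a positive instance negative.

**Theorem 3.3.** *Fix a class $\mathcal C$, numbers $n$ and $s$, and a base instance. Let $\mathcal F$ consist of all restrictions of evasion functions of members with $n$ features and size at most $s$.*

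*(a) If $\mathcal F$ has a facet test of length $q$, then for all weights $a$, one can find an IMAC or report that none exists using at most $4nq(s+1)$ queries, without $\mathbf{x}^+$ or $\mathbf{x}^-$.*

*(b) Suppose that $\mathcal C$ is closed under fixing features, and that a deterministic algorithm performs this task with $q$ queries on all members with at most $n$ features and size at most $s$. Then $\mathcal F$ has a facet test of length $q$.*

*In particular, a monotone class closed under fixing features is ACRE learnable under linear costs if and only if it has facet tests of length $\mathrm{poly}(n,s)$ for all base instances.*

*Proof.* For (a), let $H$ consist of the possible evasion functions, so that $|H|<2^{s+1}$. We record three properties of Algorithm 1.

First, whatever function answers the queries, there are at most $s+1$ rounds, each with at most $4nq$ queries. Indeed, consider a round that does not return. If some answer differs from $h$, at least half of $H$ is deleted. Otherwise $h$ fails, and Lemma 3.2 shows that all of $H$ is deleted.

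Second, if the true function is in $H$, it is never deleted, so the algorithm does not give up.

Third, a returned answer is correct whenever the test is sound for the true function $f$. Lemma 3.1 gives $\mathsf{opt}(f,a)\ge b$, and for finite $b$ the query $S$ confirms an evasion of cost $b$.

For (b), let $\mathsf{Test}_u$ run the given algorithm with weights $u$ for at most $q$ queries. It accepts if the reported optimum is at least 1, including the case where no set evades. On $\mathcal F$, it accepts exactly when $u$ is valid.

For the last statement, two queries reveal whether a monotone classifier is constant. If it is not, the all-ones and all-zeros instances serve as $\mathbf{x}^+$ and $\mathbf{x}^-$. □

## 4 Monotone Classifiers

For monotone $c$, let $f_c$ be its evasion function at the all-ones base instance. Supersets of evading sets also evade, so $f_c$ is monotone. Turning a feature on never helps the adversary. Thus an attack from any other base instance is an attack on a restriction of $f_c$, in which the absent features are fixed as changed. A screen $T$ adds all supersets of $T$ to the evading sets.

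A set $B$ is a *blocker* of a monotone $f$ if $f(V\setminus B)=0$. A set evades exactly when it meets every blocker. This gives the linear relaxation
$$Q(f)=\{z\in\mathbb R^V_{\ge0}:z(B)\ge1\text{ for every blocker }B\}.$$
The *integrality gap* of $f$ is the least $g\ge1$ such that $\mathsf{opt}(f,a)\le g\,(a\cdot z)$ for all $a\ge0$ and $z\in Q(f)$. It is at most $n$, since $\{i:z_i\ge1/n\}$ evades. We call $f$ *ideal* if its gap is 1, or equivalently if $D(f)=Q(f)$. This notion goes back to Lehman [7]. We apply all these terms to $c$ through $f_c$.

### 4.1 Polynomially Many Queries

For a positive integer $p$, we say that a monotone $f$ has *order* at most $p$ if every nonzero coordinate of every facet vector is at least $1/p$. No vertex of $W(f)$ has a coordinate above 1, and the valid 0/1 vectors are the indicators of blockers. Hence order 1 is the same as ideal.

**Lemma 4.1.** *The monotone functions of order at most $p$ on at most $n$ features are closed under restriction. They have a facet test of length $(n+1)^{p-1}$ that is sound for all monotone functions.*

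*Proof.* Fixing $i$ as changed replaces $W(f)$ by its face $u_i=0$. Fixing $i$ as unchanged replaces $W(f)$ by its projection along coordinate $i$. In both cases, each new vertex comes from an old vertex by dropping a coordinate. This proves closure.

$\mathsf{Test}_u$ rejects if $u$ has a nonzero coordinate below $1/p$. Otherwise, let $U$ be the support of $u$. For each $J\subseteq U$ with $u(J)<1$, it queries $J\cup(V\setminus U)$, and it accepts if none of these sets evades. Each such $J$ has fewer than $p$ elements, which gives the length. Every queried set has weight below 1, and every set of weight below 1 lies inside a queried set. Completeness and soundness follow. □

**Theorem 4.2.** *Let $\mathcal C$ be a class of monotone classifiers, and let $N=4n(n+1)^{p-1}(s+1)$. Under any linear cost function:*

*(a) If every member has order at most $p$, an IMAC can be found with $N$ queries.*

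*(b) If, for every member $c$, all nonzero coordinates of vertices of $Q(f_c)$ are at least $1/p$, a $p$-IMAC can be found with $N$ queries.*

*Both conclusions hold for the screened class with $nN$ queries.*

*Proof.* For (a), run Algorithm 1 with the test of Lemma 4.1.

For (b), define the dual function $f^*(B)=1-f(V\setminus B)$. Then $Q(f)=W(f^*)$, and duals of restrictions are restrictions of duals. The duals of all candidates therefore have order at most $p$. In each round the majority $h$ is monotone, and we choose $Z$ as follows.

- If $h^*$ fails, use the complements of the queries that Lemma 3.2 gives for $h^*$.
- If $h^*$ passes and no set evades $h$, query $V$ and propose the answer "none."
- Otherwise, take a vertex $z$ minimizing $a\cdot z$ over $Q(h)$, and propose its support $S$. The dual linear program has an optimal solution supported on at most $n$ blockers of $h$. Query $S$ and the complements of these blockers.

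In the last case, $S$ meets every blocker and so evades $h$. Since $\mathsf{Test}_z$ accepts $h^*$, the nonzero coordinates of $z$ are at least $1/p$, so $a(S)\le p\,(a\cdot z)$. If all answers agree with $h$, the queried blockers are blockers of the true function, and weak duality shows that its optimum is at least $a\cdot z$. We return a proposal whenever all answers agree. The count of rounds is as in Theorem 3.3.

Now allow a screen. In both (a) and (b), a returned answer has its guarantee whenever the true function is monotone, even if that function is not a candidate. For each $i\in V$, run the algorithm with $i$ fixed as unchanged, using the corresponding restrictions of unscreened classifiers as candidates. Let $I$ be the set of $i$ whose runs return an answer.

Leaving a feature of $T$ on disables the screen, so $T\cap V\subseteq I$ and $I$ evades. If there is no screen, then $I=V$, which evades because a negative instance exists. An optimal set either contains $I$ or omits some $i\in I$. The cheapest among $I$ and the returned sets therefore has the required cost. □

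### 4.2 Exponentially Many Queries

We now consider arbitrary monotone classifiers. A large integrality gap lets the defender hide a cheap screen, which we construct by randomized rounding [13].

**Theorem 4.3.** *Let $c$ be monotone and nonconstant. Let $a\ge0$ and $z\in Q(f_c)$ satisfy $a\cdot z>0$, and put $\gamma=\mathsf{opt}(f_c,a)/(a\cdot z)$. Finding an $\alpha$-IMAC of every $c_T$ from the all-ones base instance requires at least $\frac14e^{\gamma/(4\alpha)}-2$ queries, even if $c$ is known.*

*Proof.* Give the adversary the all-ones and all-zeros instances. Suppose it makes at most $N$ queries, and let $\lambda=\ln(4(N+2))$. Put each $i$ in $T$ independently with probability $1-e^{-\lambda z_i}$. If $f_c(S)=0$, then $V\setminus S$ is a blocker, so
$$\Pr[T\subseteq S]=e^{-\lambda z(V\setminus S)}\le e^{-\lambda}.$$

Fix the adversary's coins and run it against $c$. Consider its queries, its output, and the empty set. With probability at least $3/4$, none of these sets both contains $T$ and has $f_c=0$. In that event, $T$ is nonempty and the run against $c_T$ is identical. Its output is then either flagged or costs at least $\mathsf{opt}(f_c,a)$.

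By Markov's inequality, $a(T)\le4\lambda(a\cdot z)$ with probability at least $3/4$. Both events hold with probability at least $1/2$, while the adversary fails on any nonempty $T$ with probability at most $1/3$. So it succeeds in some outcome where both hold. Since $T$ evades $c_T$, this gives $\gamma\le4\alpha\lambda$. □

For the converse, we first show that restrictions and screens preserve a small gap.

**Lemma 4.4.** *If a monotone $f$ has gap at most $g$, so does each restriction. Adding a screen gives gap at most $g+1$.*

*Proof.* Consider weights and a fractional solution for a restriction at $i$. If $i$ is changed, extend them by $a_i=0$ and $z_i=1$. If $i$ is unchanged, use $z_i=0$ and a sufficiently large $a_i$. In either case, $z\in Q(f)$ and its cost is the same. An evading set of cost at most $g(a\cdot z)$ then yields one for the restriction.

Let $z$ be feasible for the screened function, and let $j$ minimize $z_j$ over $T$. If $z_j\ge1/(g+1)$, then $a(T)\le(g+1)(a\cdot z)$. Otherwise, for every blocker $B$ of $f$, the set $B\cup\{j\}$ blocks the screened function, so $z(B)\ge g/(g+1)$. Hence $(g+1)z/g\in Q(f)$, and $\mathsf{opt}(f,a)\le(g+1)(a\cdot z)$. □

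Algorithm 2 uses the tradeoff behind Lehman's width–length inequality [7]. An optimal attack makes few expensive changes, so we can guess them. Once all small blockers have been met, only large ones remain, and these have a cheap fractional cover. The algorithm takes a bound $L$ on the optimum and returns a list of evading sets. We choose its parameters $r$, $\eta$ and $d$ in the proof.

**Algorithm 2** Peel($f,L,j$)

```
C ← the features i with a_i ≤ L/r
for each set A of at most r features outside C do
  f_A ← f with A changed and all other features outside C unchanged
  if f_A(C) = 1 then
    if j = d then
      list A ∪ C
    else
      query f_A(C \ B) for every B ⊆ C with |B| ≤ r
      X ← a cheapest subset of C meeting all the blockers found
      f' ← f_A with X fixed as changed
      list A ∪ X ∪ S for every S in Peel(f', ηL, j + 1)
    end if
  end if
end for
```

**Theorem 4.5.** *Let $0<\epsilon\le1$ and $r=\lceil\sqrt{8gn/\epsilon}\,\rceil$. For monotone classifiers of gap at most a known $g$, a $(1+\epsilon)$-IMAC under any linear cost function can be found with $2^{O(r\log^2(2+n/r))}$ queries, whatever the encoded size.*

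*Proof.* If $r>n/2$, use exhaustive search. Otherwise, let $\eta=gn/r^2\le\epsilon/8$ and $d=1+\lceil\log_8(n/r)\rceil$.

One query checks whether the zero-cost features evade. If they do not, run Peel$(f,L,0)$ for every $L=2^ka_i$ with $a_i>0$ and $0\le k\le\lceil\log_2n\rceil$, and return the cheapest listed set. One of these values satisfies $\mathsf{opt}\le L\le2\,\mathsf{opt}$.

Consider any call whose optimum is at most its bound $L$. An optimal set $O$ has at most $r$ features outside $C$, so some branch has $A=O\setminus C$. At depth $d$, this branch lists a set of cost at most $L+nL/r$.

At smaller depths, $O\cap C$ meets every blocker of $f_A$, so $a(A\cup X)\le a(O)$. Each blocker of $f'$ is a blocker of $f_A$ disjoint from $X$, and therefore has more than $r$ elements. The constant vector $1/r$ thus lies in $Q(f')$ and costs at most $nL/r^2$. By Lemma 4.4, $\mathsf{opt}(f',a)\le\eta L$, so the next call also has a correct bound.

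Following these branches from the right initial $L$, we list a set of cost at most
$$\mathsf{opt}+L\sum_{j=1}^{d}\eta^j+L\eta^d\frac nr\le\mathsf{opt}+\frac{\epsilon L}7+\frac{\epsilon L}8\le(1+\epsilon)\,\mathsf{opt}.$$
Each call has at most $M=(en/r)^r$ branches, each with at most $M+1$ queries. The total is $O(n\log n)\cdot M^{O(d)}$, as claimed. □

**Corollary 4.6.** *Let $\mathcal C$ be any class of monotone classifiers, with largest gap $g(n)$ on $n$ features. Under linear costs, the following are equivalent:*

1. *$g(n)=o(n)$.*
2. *For every fixed $\epsilon>0$, the screened class can be evaded within $1+\epsilon$ using $2^{o(n)}$ queries.*
3. *The screened class can be evaded within some constant factor using $2^{o(n)}$ queries.*

*Proof.* Given (1), apply Theorem 4.5 with gap $g(n)+1$, using Lemma 4.4. Then $r=o(n)$, so the exponent is $o(n)$ and (2) holds. Clearly (2) implies (3). If $g(n)\ge\delta n$ for some $\delta>0$ and infinitely many $n$, then Theorem 4.3 rules out (3). □

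## 5 Boolean Formulae

A *basis* is any set of Boolean gates. It may be infinite, with gates of unbounded arity. A *read-once formula* over it is a tree of gates whose leaves are constants or distinct features. Each gate has a fixed binary name, and formulae are encoded in the usual way. A gate is *affine* if it computes an affine function modulo 2.

Composition multiplies integrality gaps. As a result, no basis lies between the exact attacks of Section 4.1 and the lower bound of Section 4.2.

**Theorem 5.1.** *Let $\mathcal C$ be the screened class of read-once formulae over a basis.*

*(a) If all gates are affine, or all gates are monotone and ideal, then $\mathcal C$ is ACRE learnable under linear costs. The two cases take $O(n)$ and $O(n^2s)$ queries, respectively.*

*(b) Otherwise, there is a $\delta>0$ such that, for infinitely many $n$, finding an $n^\delta$-IMAC requires $2^{n^\delta}$ queries. This holds for uniform costs and formulae of size $O(n\log n)$.*

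*Proof.* We consider four cases, which cover all bases.

*All gates are affine.* The formula is then affine. We may assume that $\mathbf{x}^a$ is positive. Query all single flips. If an optimal attack flips a feature on which the formula depends, that flip alone is optimal. Otherwise there is a screen, and the attack contains $T'=\{i\in T:x_i^a=1\}$. If a single flip within $T'$ evades, it is again optimal.

In the remaining case, $T'$ lies in the set $U$ of features that are on in $\mathbf{x}^a$ and whose single flips do not evade. The formula depends on no feature in $U$, so a subset of $U$ evades exactly when it contains $T'$. Querying $U\setminus\{i\}$ for each $i\in U$ therefore identifies $T'$. We always form this candidate, query it, and return the cheapest evasion seen.

*All gates are monotone and ideal.* By Theorem 4.2 with $p=1$, it suffices to show that every formula is ideal. Unused features do not affect idealness, and Lemma 4.4 lets us absorb constant subformulae into gates.

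Let $c=G(c_1,\dots,c_m)$, where $G$ and the nonconstant $c_j$ are ideal and the $c_j$ have disjoint feature sets $V_j$. Put $\tau_j=\mathsf{opt}(f_{c_j},a)$, so that $\mathsf{opt}(f_c,a)=\mathsf{opt}(f_G,\tau)$. Given $z\in Q(f_c)$, let $y_j$ be the least $z$-weight of a blocker of $f_{c_j}$. Choosing such a blocker for each $j$ in a blocker of $f_G$ gives a blocker of $f_c$. Hence $y\in Q(f_G)$.

If $y_j>0$, the part of $z/y_j$ on $V_j$ lies in $Q(f_{c_j})$. Idealness of the $c_j$, and then of $G$, gives
$$a\cdot z\ge\sum_j\tau_jy_j\ge\mathsf{opt}(f_G,\tau)=\mathsf{opt}(f_c,a).$$
Thus $c$ is ideal, and the claim follows by induction.

*Some gate $G$ is monotone but not ideal.* Constants and conjunctions are ideal, so $G$ has a maximal false input with at least two zeros. Fixing all inputs except two of those zeros yields an OR gate.

By continuity and scaling, there are positive integer weights $a$ and a point $z\in Q(f_G)$ with $\sigma=a\cdot z<\tau=\mathsf{opt}(f_G,a)$. Replace input $i$ by an OR of $a_i$ new features, and give each the fractional value $z_i$. The resulting formula has $m=\sum_i a_i$ inputs, uniform-cost optimum $\tau$, and a fractional solution of cost $\sigma>0$.

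Compose this formula with itself in a complete tree of depth $k$, with $n=m^k$ features. Its uniform-cost optimum is $\tau^k$. Give each leaf the product of the fractional values along its path. By induction on $k$, every blocker has weight at least 1, and the total weight is $\sigma^k$. Theorem 4.3 now applies with $\gamma=n^\beta$, where $\beta=\log_m(\tau/\sigma)>0$. For large $k$, this proves (b) with $\delta=\beta/3$.

*Some gate is not monotone, and some gate is not affine.* We use the standard argument from Post's completeness criterion. A non-monotone gate restricts to NOT. In the polynomial of a non-affine gate over $\mathbb F_2$, take an inclusion-minimal monomial of degree at least two. Set the variables outside it to 0, and all but two inside it to 1. The result is an AND gate up to negations.

We can therefore express
$$c_w(\mathbf u,\mathbf y)=[\mathbf u\ne w]\wedge[\mathbf y\ne\mathbf 0],\qquad \mathbf u\in\{0,1\}^m,\quad\mathbf y\in\{0,1\}^{m^2},$$
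for each $w\ne\mathbf 1$. Let $\mathbf{x}^a=\mathbf{x}^+=(\mathbf 1,\mathbf 1)$ and $\mathbf{x}^-=(\mathbf 1,\mathbf 0)$. The optimum is at most $m$, while every negative instance with $\mathbf u\ne w$ costs at least $m^2$.

Until the adversary tries $\mathbf u=w$, all answers agree with $[\mathbf y\ne\mathbf 0]$. For uniformly random $w$, it therefore achieves a ratio below $m$ in $N$ queries with probability at most $(N+1)/(2^m-1)$. For large $m$, this proves (b) with $\delta=1/3$. □

## 6 Applications

### 6.1 Relational Classifiers

Suppose that each feature controls one link of a hidden network. The adversary knows what each link costs to change, but not which nodes it joins. Such a network has encoded size $O(n\log n)$, although it may have exponentially many minimal evading sets and minimal blockers.

*Guilt by association.* An account is flagged if a directed path reaches it from a blacklisted node. This classifier is ideal by the max-flow min-cut theorem. An optimal evasion therefore takes $O(n^2\log n)$ queries.

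*Independent endorsements.* An account is flagged unless $p$ arc-disjoint paths reach it from a trusted node. Here a feature is on when its link is missing. By max-flow min-cut and flow integrality, $D(f_c)$ consists of the $z\ge0$ with $\sum_{i\in K}\min(z_i,1)\ge p$ for every cut $K$ from the trusted node to the account. Equivalently, $z(K\setminus J)\ge p-|J|$ for all $J\subseteq K$. The order is thus at most $p$, and for fixed $p$ an optimal evasion takes $O(n^{p+1}\log n)$ queries.

With a screen, the exponent must grow linearly in $p$. Take $n$ parallel links, uniform costs, and $|T|=p-1\ge1$. Only the query $T$ detects the screen, so an exact deterministic attack needs $\binom n{p-1}-1$ queries.

*Linked accounts.* A group is flagged if two of its accounts are connected in an undirected network. Here $Q(f_c)$ is the path relaxation of multiway cut, which has a half-integral optimum for all nonnegative weights [4]. Its vertices are therefore half-integral. By Theorem 4.2(b), these classifiers are ACRE 2-learnable with $O(n^3\log n)$ queries.

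Our attacks need not identify the classifier. Pair up the features, and let a set evade if it meets every pair, except for one secret set that meets each pair exactly once. These functions are ideal [1] and have encoded size $O(n)$. They can be optimally evaded with $O(n^2)$ queries, but identifying one takes $2^{n/2}-1$ queries in the worst case.

### 6.2 Changing Classifiers

The candidates eliminated in one attack remain eliminated in the next, so the adversary pays for the description of the classifier only once.

**Corollary 6.1.** *Consider a known number $t$ of attacks, with arbitrary linear costs, on classifiers of size at most $s$ from a class with facet tests of length $q$ for all base instances. Suppose that the classifier is fixed during each attack, and that each classifier has at most $2^\Delta$ known possible successors. Then all $t$ IMACs can be found with $4nq\,(s+t(\Delta+1))$ queries in total.*

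*Proof.* Run Algorithm 1 with sequences of classifiers as candidates. In attack $j$, each surviving sequence votes with its $j$th member. There are fewer than $2^{s+1+(t-1)\Delta}$ sequences, and each round that does not return deletes at least half of them. Thus at most $s+t\Delta$ such rounds occur for integer $\Delta$, and exactly $t$ rounds return. For other $\Delta$, the same count applies: either $\Delta\ge1$, or each classifier has at most one successor and we may take $\Delta=0$. □

## 7 Conclusion and Future Work

For Boolean classes closed under fixing features, optimal evasion from queries alone is polynomially equivalent to testing facets. Behind a screen, the integrality gap determines which monotone bases are ACRE learnable and which monotone classes can be evaded with subexponentially many queries.

Two questions remain. For polynomial-time attacks, the majority vote and the search for a smallest failing restriction would both need efficient replacements. For constant-factor attacks on screened classifiers of gap $g$, our bounds place the logarithm of the query complexity between $\Omega(g)$ and roughly $\sqrt{gn}$. We do not know whether a bounded gap alone makes a class ACRE $\alpha$-learnable for some constant $\alpha$.

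## References

[1] A. Abdi, G. Cornuéjols, B. Guenin, and L. Tunçel. Testing idealness in the filter oracle model. *Operations Research Letters*, 50(6):753–755, 2022.

[2] T. Ezra, M. Feldman, M. Molina, and M. Schlesinger. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397, 2026.

[3] D. R. Fulkerson. Blocking and anti-blocking pairs of polyhedra. *Mathematical Programming*, 1:168–194, 1971.

[4] N. Garg, V. V. Vazirani, and M. Yannakakis. Multiway cuts in node weighted graphs. *Journal of Algorithms*, 50(1):49–61, 2004.

[5] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT*, 1995.

[6] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

[7] A. Lehman. On the width-length inequality. *Mathematical Programming*, 16:245–259, 1979.

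[8] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[9] D. Lowd and C. Meek. Adversarial learning. In *Proceedings of KDD*, 2005.

[10] J. Matuschke. Decomposition of probability marginals for security games in max-flow/min-cut systems. arXiv:2211.04922.

[11] R. Messana, R. Chen, A. Lodi, and A. Ceselli. Solving 0-1 integer programs with unknown knapsack constraints using membership oracles. arXiv:2405.14090.

[12] B. Nelson, B. I. P. Rubinstein, L. Huang, A. D. Joseph, S. J. Lee, S. Rao, and J. D. Tygar. Query strategies for evading convex-inducing classifiers. *Journal of Machine Learning Research*, 13:1293–1332, 2012.

[13] P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.

[14] P. D. Seymour. On Lehman's width-length characterization. In *Polyhedral Combinatorics*, DIMACS Series 1, pages 107–117, 1990.

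[15] D. Stevens and D. Lowd. On the hardness of evading combinations of linear classifiers. In *Proceedings of AISec*, 2013.

[16] Sun Tzu. *The Art of War*. Translated by L. Giles, 1910.
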